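\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption A($q$)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp bounds for the prediction error of principal component regression under weak assumptions on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
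We bound the prediction error of principal component regression (PCR), conditional on the design, for an arbitrary covariance operator and any number of components up to a fixed fraction of the sample size. A small-ball condition alone keeps the variance at the oracle level: light tails, independent coordinates and effective rank conditions are all unnecessary. For designs with $q\ge 2$ moments, and for sub-Gaussian designs, we give explicit bounds in terms of the population eigenvalues. The variance bound is optimal for every covariance operator and every $q$. For independent sub-Gaussian coordinates, we determine both the variance and the worst-case bias up to constants.
\end{abstract}

\section{Introduction}

Consider $n$ independent observations $(Y_1,X_1),\dots,(Y_n,X_n)$ from the linear model
\begin{equation}\label{model}
Y=\ip{f}{X}+\epsilon .
\end{equation}
Here $f$ is an unknown element of a real separable Hilbert space $\HH$, the covariate $X$ is centered with $\E\|X\|^2<\infty$, and $\E(\epsilon\,|\,X)=0$, $\E(\epsilon^2\,|\,X)=\sigma^2$. Principal component regression (PCR) estimates $f$ by least squares on the first $d$ empirical principal components.

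Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator $\Sigma$ of $X$, and let $\tr_{>d}(\Sigma)=\sum_{j>d}\lambda_j$. For sub-Gaussian $X$, Hucker and Wahl \cite[Theorem 1]{HW} proved that the squared prediction error of PCR, averaged over the noise, is with high probability at most
\begin{equation}\label{HWbound}
C\Big(\lambda_{d+1}\|f\|^2+\frac{\sigma^2d}{n}\Big),\qquad\text{provided that}\quad \max\Big(d,\frac{\tr_{>d}(\Sigma)}{\lambda_{d+1}}\Big)\le cn .
\end{equation}
This is the bound for an oracle that knows the population eigenvectors. Their Theorem 2 treats a high-dimensional regime, in which the Karhunen--Lo\`eve coefficients of $X$ are independent and, for a large constant $B$,
\begin{equation}\label{HD}
\tr_{>k}(\Sigma)\ge Bn\lambda_{k+1}>0\qquad\text{for some }0\le k\le cn .
\end{equation}
There the variance can be much smaller than $\sigma^2d/n$. Their bound for it depends on the empirical eigenvectors, and is made explicit for $d=n$ and in the spiked model.

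The aim of this paper is to replace the two theorems by one explicit bound, to prove it under much weaker assumptions, and to show that it is sharp. In the sub-Gaussian case it reads
\begin{equation}\label{intro}
C\bigg(\min\Big(\lambda_1,\lambda_{d+1}+\frac{\tr_{>d}(\Sigma)}{n}\Big)\|f\|^2+\frac{\sigma^2}{n}\Big(\sum_{j\le d}w_j^2+\frac dn\sum_{j>d}w_j^2\Big)\bigg),
\end{equation}
where $w_j=\min(1,n\lambda_j/\tr_{>n}(\Sigma))$. It holds for every $\Sigma$ and all $d\le cn$, without independence. With independence, both terms are attained for every $\Sigma$, and under \eqref{HD} the result extends to all $d\le n$. We also find the form that \eqref{intro} takes when $X$ has only $q$ moments, down to $q=2$ under a small-ball condition. Roughly speaking, the critical effective rank in \eqref{HWbound} changes from $n$ to $d^{2/q}n^{1-2/q}$.

The closest work after \cite{HW} is that of Kim et al.\ \cite{KFBLW}, who study PCR with a spectral threshold for independent sub-Gaussian coefficients. They improve on \cite{HW} through a bias bound for each individual $f$ and an explicit variance bound, and they give lower bounds for Gaussian designs. Their variance bound can exceed the true variance by a power of $n$, see Example \ref{ExSlow}. Lecu\'e, Li and Shang \cite{LLS} bound the risk of PCR for sub-Gaussian designs under a spectral gap condition and a condition on the effective dimension. Green and Romanov \cite{GR} compute the limiting risk when dimension and sample size are proportional. The dimension-free deterministic equivalents of Cheng \cite{Cheng} concern analytic spectral filters, which excludes PCR.

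The regularizing effect of many small eigenvalues was identified for minimum-norm interpolation and ridge regression in \cite{BLLT,TB}. These analyses, like that of \cite{HW}, control the smallest eigenvalue of a Gram matrix, which is impossible under our assumptions. We use instead that PCR with $d\le cn$ only depends on an intermediate eigenvalue. We bound it from below by volume sampling \cite{DRVW,GS}, and the resulting bound is exactly the regularization required by the small-ball method of Koltchinskii and Mendelson \cite{KM}.

\subsection{Basic notation}

For $h\in\HH$, let $\|h\|_\Sigma^2=\E\ip{h}{X}^2$ and $\|h\|_n^2=n^{-1}\sum_{i}\ip{h}{X_i}^2$, and put $(g\otimes h)x=\ip hx g$. The operator norm is $\|\cdot\|_\infty$ and the Loewner order is $\preceq$. For a positive compact operator $A$, we write $\lambda_j(A)$ for its $j$th largest eigenvalue, $\|A\|_{(m)}=\sum_{j\le m}\lambda_j(A)$ for its Ky Fan norm, and $\tr_{>m}(A)=\sum_{j>m}\lambda_j(A)$. Eigenvalues with index beyond the dimension are zero. The principal submatrix of a matrix $A$ with index set $I$ is $A[I]$. We set $\|Z\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\|Z\|_{L^p}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $L$ and $q$ of Assumption A($q$) below, and their values may vary between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

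\section{Main results}

This section contains the statements and some examples. The proofs are given in Section \ref{SecProofs}.

\subsection{Principal component regression}

Write $\Sigma=\sum_j\lambda_ju_j\otimes u_j$. The kernel of $\Sigma$ plays no role, so we assume that $(u_j)$ is an orthonormal basis and that $\lambda_j>0$ for $j\le\dim\HH$. The Karhunen--Lo\`eve coefficients are $\eta_j=\lambda_j^{-1/2}\ip{X}{u_j}$. Similarly, write
\[
\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_j\hat\lambda_j\hat u_j\otimes\hat u_j,\qquad\hat\lambda_1\ge\hat\lambda_2\ge\dots\ge0,
\]
with an orthonormal basis $(\hat u_j)$. Let $P_{\le d}$ and $\hat P_{\le d}$ be the orthogonal projections onto $U_d=\operatorname{span}(u_1,\dots,u_d)$ and $\hat U_d=\operatorname{span}(\hat u_1,\dots,\hat u_d)$, and let $P_{>d}$ and $\hat P_{>d}$ be the complementary projections. The number of components always satisfies $1\le d\le\dim\HH$.

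The PCR estimator $\hat f_d$ minimizes $\sum_i(Y_i-\ip{g}{X_i})^2$ over $g\in\hat U_d$. If $\hat\lambda_d>0$, then by \cite[Lemma 1]{HW}
\[
\E\big(\|\hat f_d-f\|_\Sigma^2\,\big|\,X_1,\dots,X_n\big)=B_d^2(f)+V_d,
\]
where
\[
B_d^2(f)=\|\hat P_{>d}f\|_\Sigma^2,\qquad V_d=\frac{\sigma^2}{n}\sum_{j\le d}\frac{\|\hat u_j\|_\Sigma^2}{\hat\lambda_j}.
\]
We work with the following scale of assumptions, indexed by $q\in[2,\infty]$.

\begin{assumption}
There is a constant $L\ge1$ such that, for all $h\in\HH$,
\begin{align*}
\|h\|_\Sigma&\le L\|\ip hX\|_{L^1}&&\text{if }q=2,\\
\|\ip hX\|_{L^q}&\le L\|h\|_\Sigma&&\text{if }2<q<\infty,\\
\|\ip hX\|_{\psi_2}&\le L\|h\|_\Sigma&&\text{if }q=\infty.
\end{align*}
\end{assumption}

A($\infty$) is the assumption of \cite{HW}. By H\"older's inequality, A($q$) implies A($2$) with a constant depending on $L$ and $q$. Assumption A($2$) is a small-ball condition (see Lemma \ref{LemSB}) and requires no moments beyond the second. Each A($q$) passes to bounded linear images of $X$ with the same $L$.

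\subsection{Main result under a small-ball condition}

\begin{thm}\label{ThmSB}
Assume A($2$). There is an event $\Omega$ of probability at least $1-Ce^{-cn}$ on which, for all $d\le cn$ and all $f\in\HH$, we have $\hat\lambda_d>0$ and
\[
B_d^2(f)\le C\hat\lambda_{d+1}\|f\|^2,\qquad V_d\le C\frac{\sigma^2d}{n}.
\]
\end{thm}

Thus the prediction error obeys, up to a constant, the elementary bound for the in-sample error. There is no condition on $\Sigma$. Since $\Omega$ does not depend on $d$, the number of components may be chosen as a function of the design.

\subsection{Main result under moment conditions}

For $1\le m\le n$, let $n_m=m^{2/q}n^{1-2/q}$, so that $m\le n_m\le n$. If $q=\infty$, let $n_m=n$ for all $m$. Define
\[
\mu=\frac{\tr_{>n}(\Sigma)}{n},\qquad w_j=\min\Big(1,\frac{\lambda_j}{\mu}\Big),
\]
with $w_j=\mathbf 1\{\lambda_j>0\}$ if $\mu=0$, and with $w_\infty=0$. Note that $\sum_jw_j\le2n$. The bias and the variance are governed by
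\begin{align*}
\rho_d&=\min_{0\le k\le d}\Big(\lambda_{k+1}+\frac{\tr_{>d}(\Sigma)}{n_{d+1-k}}\Big),\\
D_d&=\sum_{j\le d}w_j^2+d\min_{d\le l\le\infty}\Big(\frac1{n_d}\sum_{d<j\le l}w_j^2+w_{l+1}\Big).
\end{align*}
The choice $l=d$ shows that $D_d\le2d$. If $q=\infty$, then $\sum_{j>l}w_j^2\le2nw_{l+1}$ gives
\begin{equation}\label{subG}
\rho_d=\lambda_{d+1}+\frac{\tr_{>d}(\Sigma)}n,\qquad D_d\le D_d^*:=\sum_{j\le d}w_j^2+\frac dn\sum_{j>d}w_j^2\le2D_d .
\end{equation}

\begin{thm}\label{ThmUpper}
Assume A($q$).
\begin{itemize}
\item[(a)] If $q=\infty$, then with probability at least $1-Ce^{-cn}$, for all $d\le cn$ and all $f\in\HH$,
\begin{equation}\label{main}
B_d^2(f)\le C\min(\lambda_1,\rho_d)\|f\|^2,\qquad V_d\le C\frac{\sigma^2D_d}{n}.
\end{equation}
\item[(b)] If $2\le q<\infty$, $d\le cn$ and $t\ge1$, then with probability at least $1-t^{-1}-Ce^{-cn}$ the bounds \eqref{main} hold for all $f\in\HH$, with $Ct$ in place of $C$.
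\end{itemize}
\end{thm}

Part (a) is \eqref{intro}. It contains \cite[Theorem 1]{HW}, because the condition in \eqref{HWbound} gives $\rho_d\le2\lambda_{d+1}$. For $q<\infty$ the confidence level is only polynomial. In that case the choice $k=\lfloor d/2\rfloor$ yields the oracle bound in \eqref{HWbound} as soon as
\[
\lambda_{\lfloor d/2\rfloor+1}\le C\lambda_{d+1}\qquad\text{and}\qquad\frac{\tr_{>d}(\Sigma)}{\lambda_{d+1}}\le Cd^{2/q}n^{1-2/q}.
\]

\begin{remark}
The range $d\le cn$ cannot be extended to $d\le n$ under A($\infty$) alone. A Gaussian vector multiplied by an independent Bernoulli$(1/2)$ variable satisfies A($\infty$), and then about half of the observations vanish.
\end{remark}

\begin{example}[Polynomial and exponential decay]
Assume only A($2$), and let the constants also depend on the decay parameters. If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, then $k=\lfloor d/2\rfloor$ gives $\rho_d\le Cd^{-\alpha}$. If $\lambda_j\asymp e^{-\alpha j}$ with $\alpha>0$, then $k=d$ gives $\rho_d\le Ce^{-\alpha d}$. Hence the rates $n^{-\alpha/(\alpha+1)}$ and $\log(n)/n$, obtained in \cite{HW} for sub-Gaussian designs, hold in probability under a small-ball condition and two moments.
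\end{example}

\subsection{Lower bounds}

For independent sub-Gaussian coefficients, both bounds in \eqref{main} can be reversed, whatever the eigenvalues are.

\begin{thm}\label{ThmSharp}
Assume A($\infty$) and that $\eta_1,\eta_2,\dots$ are independent. Then with probability at least $1-Ce^{-cn}$, for all $d\le cn$,
\[
\sup_{\|f\|\le1}B_d^2(f)\asymp\min\Big(\lambda_1,\lambda_{d+1}+\frac{\tr_{>d}(\Sigma)}n\Big),\qquad V_d\asymp\frac{\sigma^2}n\Big(\sum_{j\le d}w_j^2+\frac dn\sum_{j>d}w_j^2\Big).
\]
Moreover, there is a constant $B$, depending only on $L$, such that under \eqref{HD} the same statement holds for all $d\le n$.
\end{thm}

The last claim covers the setting of \cite[Theorem 2]{HW} and determines, for every $d$, the order of the two quantities bounded there.

\begin{example}[Slow decay]\label{ExSlow}
In Theorem \ref{ThmSharp}, let $\dim\HH=\lceil n^{5/4}\rceil$ and $\lambda_j=j^{-1/4}$. For large $n$, we have $\mu\asymp n^{-1/16}$, condition \eqref{HD} holds, and
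\[
\frac{nV_d}{\sigma^2}\asymp
\begin{cases}
d,&d\le n^{1/4},\\
n^{1/8}d^{1/2},&n^{1/4}\le d\le n^{3/4},\\
n^{-1/4}d,&n^{3/4}\le d\le n.
\end{cases}
\]
For a threshold of order $\mu$ that retains $d$ components, the corresponding upper bound in \cite{KFBLW} is of order $\min(d,\sum_jw_j^2)\asymp\min(d,n^{3/4})$. The variance term in their lower bound counts only population eigenvalues above the threshold, of which there are $O(n^{1/4})$. For $d\asymp n^{1/2}$, the true order $n^{3/8}$ lies strictly between the two.
\end{example}

The dependence on $q$ in Theorem \ref{ThmUpper} is also optimal, in the following sense.

\begin{thm}\label{ThmHeavy}
There are absolute constants $c,C>0$ with the following property. Let $2\le q<\infty$, let $\Sigma$ be arbitrary, and let $d\le cn$. Consider the centered distributions with covariance $\Sigma$ that satisfy A($q$) with $L=C\sqrt q$.
\begin{itemize}
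\item[(a)] For one of them, $V_d\ge c\sigma^2D_d/n$ with probability at least $1/2$.
\item[(b)] For one of them, $\PP(B_d^2(u_j)\ge\lambda_j/4)\ge1/2$ for every $j$ with $0<\lambda_j\le c\rho_d$.
\end{itemize}
\end{thm}

In (b), PCR improves on the zero estimator by at most a factor of four in every eigendirection below the level $c\rho_d$. If $\lambda_{j+1}\ge\gamma\lambda_j$ for all $j$ and some $\gamma>0$, then one of these directions has $\lambda_j\ge\min(\lambda_1,c\gamma\rho_d)$, so the bias bound in \eqref{main} is attained. For $q<\infty$ and spectra with large gaps, we do not claim that it is attained.

\subsection{The bias for a given regression function}

Our method also gives bounds that adapt to $f$. Write $f_j=\ip f{u_j}$.

\begin{proposition}\label{PropBias}
Assume A($2$). Let $d\le cn$ and $\rho>0$, and let $k$ be the number of eigenvalues $\lambda_j\ge2\rho$. With $\Omega$ from Theorem \ref{ThmSB},
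\[
\E\big[B_d^2(f)\mathbf 1_{\Omega\cap\{\hat\lambda_{d+1}\le\rho\}}\big]\le C\Big(\sum_{j>k}\lambda_jf_j^2+\beta\sum_{j\le k}\frac{f_j^2}{\lambda_j}\Big)
\]
holds with $\beta=\rho^2$. Under A($6$), it also holds with
\[
\beta=\Big(\frac{\tr_{>k}(\Sigma)}n\Big)^2+\frac{\tr_{>k}(\Sigma^2)}n+\frac{\rho^2k}n .
\]
\end{proposition}

By Lemma \ref{LemEVUpper} below, one can take for $\rho$ a large multiple of $\rho_d$. So directions with $\lambda_j\gg\rho_d$ are recovered, which complements Theorem \ref{ThmHeavy}(b). The second bound has the form of the bias bound proved in \cite{KFBLW} for independent sub-Gaussian coefficients. The additional term $\rho^2k/n$ contributes at most $C\|f\|_\Sigma^2k/n$, which is at most of order $\sigma^2k/n$ when the signal-to-noise ratio is bounded.

\section{Main tools}

Let $S:\HH\to\R^n$, $Sh=n^{-1/2}(\ip h{X_i})_{i\le n}$, so that $\hat\Sigma=S^*S$ and $\|h\|_n=\|Sh\|$. Put $z_j=\lambda_j^{-1/2}Su_j$. For an index set $J$, let $P_J=\sum_{j\in J}u_j\otimes u_j$ and
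\[
K_J=SP_JS^*=\sum_{j\in J}\lambda_jz_j\otimes z_j,\qquad M_J=S\Sigma P_JS^*=\sum_{j\in J}\lambda_j^2z_j\otimes z_j.
\]
These matrices have the same nonzero eigenvalues as the empirical covariance operators of $P_JX$ and $\Sigma^{1/2}P_JX$, respectively. We use the subscripts $\le k$ and $>k$ in the obvious way, and omit $J$ when it contains all indices. For $\hat\lambda_j>0$, the vectors $\hat v_j=\hat\lambda_j^{-1/2}S\hat u_j$ are orthonormal eigenvectors of $K$, and $\hat u_j=\hat\lambda_j^{-1/2}S^*\hat v_j$. Hence
\begin{equation}\label{dual}
\frac{\ip{\hat u_j}{\Sigma P_J\hat u_j}}{\hat\lambda_j}=\frac{\ip{\hat v_j}{M_J\hat v_j}}{\hat\lambda_j^2}.
\end{equation}
Two concentration results, Lemmas \ref{LemKF} and \ref{LemGram}, are stated and proved in the appendix.

\subsection{Bounds for empirical eigenvalues}

\begin{lemma}\label{LemSB}
Assume A($2$) and let $\delta=1/(4L^2)$. For every bounded operator $T$ on $\HH$,
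\[
\PP\big(\|TX\|^2\ge\delta\,\E\|TX\|^2\big)\ge\delta .
\]
\end{lemma}

\begin{proof}
Jensen's inequality in $\ell^2$ and A($2$) give
\[
\E\|TX\|\ge\Big(\sum_j\big(\E|\ip{TX}{u_j}|\big)^2\Big)^{1/2}\ge L^{-1}\big(\E\|TX\|^2\big)^{1/2}.
\]
Now apply the Paley--Zygmund inequality to $\|TX\|$ at half its mean.
\end{proof}

The first step of the next proof is the volume sampling bound of \cite{DRVW,GS}, which we reprove for convenience. The second is a union bound of the kind used for sample compression schemes.

\begin{lemma}\label{LemEVLower}
Assume A($2$) and let $0\le m\le cn$. With probability at least $1-e^{-cn}$,
\[
n\hat\lambda_{m+1}\ge\tr_{>m}(\hat\Sigma)\ge\frac{\delta^2}8\tr_{>2m}(\Sigma).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\hat\Sigma$ has rank at most $n$. For $I\subseteq\{1,\dots,n\}$, let $Q_I$ be the projection onto $\{X_i:i\in I\}^\perp$ and let $r_I=n^{-1}\sum_{i}\|Q_IX_i\|^2$. We first show that
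\begin{equation}\label{volume}
\min_{|I|=2m}r_I\le2\tr_{>m}(\hat\Sigma).
\end{equation}
The minimum is zero if $\hat\Sigma$ has rank at most $2m$, so suppose that the rank is larger. The sum $e_s=\sum_{|I|=s}\det K[I]$ is the $s$th elementary symmetric polynomial in $\hat\lambda_1,\dots,\hat\lambda_n$, and $e_{2m}>0$. For $i\notin I$, we have $\det K[I\cup\{i\}]=\det K[I]\cdot\|Q_IX_i\|^2/n$. Therefore
\[
\sum_{|I|=2m}r_I\det K[I]=(2m+1)e_{2m+1}.
\]
Every monomial of $e_{2m+1}$ has at least $m+1$ factors with index larger than $m$, so $(m+1)e_{2m+1}\le e_{2m}\tr_{>m}(\hat\Sigma)$. Dividing by $e_{2m}$ gives \eqref{volume}.

Now fix $I$ with $|I|=2m\le n/2$ and condition on $(X_i)_{i\in I}$. We have $\tr(Q_I\Sigma)\ge\tr_{>2m}(\Sigma)$. By Lemma \ref{LemSB}, the independent events $\{\|Q_IX_i\|^2\ge\delta\tr_{>2m}(\Sigma)\}$, $i\notin I$, have probability at least $\delta$. By Chernoff's bound, at least $\delta n/4$ of them occur, except with probability $e^{-\delta n/16}$. In that case $r_I\ge\delta^2\tr_{>2m}(\Sigma)/4$. If $c$ is small, there are at most $e^{\delta n/32}$ sets $I$ of size $2m$. A union bound and \eqref{volume} finish the proof.
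\end{proof}

\begin{lemma}\label{LemEVUpper}
Assume A($q$) and let $0\le d<n$. If $q<\infty$, then $\E\hat\lambda_{d+1}\le C\rho_d$. If $q=\infty$, then $\hat\lambda_{d+1}\le C\rho_d$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
Let $k$ attain the minimum in $\rho_d$ and put $m=d+1-k$. Since $K_{\le k}$ has rank at most $k$, we have $\hat\lambda_{d+1}\le\lambda_m(K_{>k})\le\|K_{>k}\|_{(m)}/m$. Apply Lemma \ref{LemKF} to $P_{>k}X$, and use $\tr_{>k}(\Sigma)\le m\lambda_{k+1}+\tr_{>d}(\Sigma)$ and $n_m\ge m$.
\end{proof}

\subsection{Change of norm argument}

As in \cite{HW}, we compare the population and empirical norms. Only one direction is needed, and it follows from the small-ball method of \cite{KM}.

\begin{lemma}\label{LemNorm}
Assume A($2$) and let $0\le k\le cn$. With probability at least $1-e^{-cn}$,
\[
\forall h\in\HH,\qquad\|h\|_\Sigma^2\le C\Big(\|h\|_n^2+\frac{\tr_{>k}(\Sigma)}n\|h\|^2\Big).
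\]
\end{lemma}

\begin{proof}
Let $c_1=\delta^3/1024$, $k\le c_1n$ and $\nu=\tr_{>k}(\Sigma)/(c_1n)$. By homogeneity, it suffices to bound $\|h\|_n$ from below on $F=\{h:\|h\|_\Sigma=1,\ \nu\|h\|^2\le1\}$. Let $\varphi(x)=\min(|x|/\sqrt\delta,1)$. By Lemma \ref{LemSB}, $\E\varphi(\ip hX)\ge\delta$ for $h\in F$.

Let $W=n^{-1}\sum_i\varepsilon_iX_i$ with independent random signs $\varepsilon_i$. For $h\in F$,
\[
|\ip hW|\le\|\Sigma^{-1/2}P_{\le k}W\|+\nu^{-1/2}\|P_{>k}W\|,
\]
where the last term is absent if $\nu=0$. Both terms have second moment at most $c_1$. Symmetrization and contraction therefore give
\[
\E\sup_{h\in F}\Big|\frac1n\sum_{i=1}^n\varphi(\ip h{X_i})-\E\varphi(\ip hX)\Big|\le\frac4{\sqrt\delta}\cdot2\sqrt{c_1}=\frac\delta4 .
\]
By the bounded differences inequality, the supremum is at most $\delta/2$ with probability at least $1-e^{-n\delta^2/8}$. On this event, $\|h\|_n\ge\sqrt\delta\,n^{-1}\sum_i\varphi(\ip h{X_i})\ge\delta^{3/2}/2$ for all $h\in F$.
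\end{proof}

\begin{corollary}\label{CorNorm}
Assume A($2$). There is an event $\Omega$ of probability at least $1-2e^{-cn}$ on which, for all $0\le d\le cn$,
\[
\hat\lambda_{d+1}\ge c\mu\qquad\text{and}\qquad\Sigma\preceq C(\hat\Sigma+\hat\lambda_{d+1}).
\]
\end{corollary}

\begin{proof}
Let $m=\lfloor cn\rfloor$ with $c$ small. Lemma \ref{LemEVLower} and Lemma \ref{LemNorm} with $k=2m\le n$ give both claims for $d=m$. They extend to $d\le m$ because $\hat\lambda_{d+1}\ge\hat\lambda_{m+1}$.
\end{proof}

\subsection{Bounds for empirical eigenvectors}

The following estimate is the source of the lower bound for the variance. It requires no eigenvalue gap, and it remains valid when $\lambda_j$ is far below $\hat\lambda_j$.

\begin{lemma}\label{LemVec}
Assume A($\infty$) and that $\eta_1,\eta_2,\dots$ are independent. With probability at least $1-Ce^{-cn}$, for all $j\le\min(cn,\dim\HH)$,
\[
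\hat\lambda_j\|\hat u_j\|_\Sigma^2=\ip{\hat v_j}{M\hat v_j}\ge c\Big(\lambda_j^2+\frac{\tr_{>j}(\Sigma^2)}n\Big).
\]
\end{lemma}

\begin{proof}
By a union bound, we may fix $j$. Let $C_1,C_2$ be the constants of Lemma \ref{LemGram}, which we apply a bounded number of times. Write $y=\ip{\hat v_j}{M\hat v_j}$. By \eqref{gram2},
\[
y\ge\lambda_n(M_{>j})\ge\frac{\tr_{>j}(\Sigma^2)}{2n}-C_2\lambda_j^2 .
\]
It therefore suffices to prove that $y\ge c\lambda_j^2$. For a small constant $\varepsilon\le1/(32C_1)$, let
\[
J=\{i:\lambda_i\le\varepsilon\lambda_j\},\qquad\tau=\frac1n\sum_{i\in J}\lambda_i,\qquad s^2=\frac1n\sum_{i\in J}\lambda_i^2 .
\]
If $s>\lambda_j/(32C_1)$, then \eqref{gram2} gives $y\ge\lambda_n(M_J)\ge s^2/2-C_2\varepsilon^2\lambda_j^2\ge c\lambda_j^2$, provided that $\varepsilon$ is small enough.

If $s\le\lambda_j/(32C_1)$, then \eqref{gram1} gives $\|K_J-\tau\|_\infty\le\lambda_j/16$. Moreover, $\lambda_j(K_{\le j})\ge\lambda_j/4$ by \eqref{gram3}, and
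\[
K_{\le j}+K_J\preceq K\preceq(\varepsilon\lambda_j)^{-1}M+K_J .
\]
Using Weyl's inequality on the left, we obtain
\[
\frac{\lambda_j}4+\tau-\frac{\lambda_j}{16}\le\hat\lambda_j=\ip{\hat v_j}{K\hat v_j}\le\frac y{\varepsilon\lambda_j}+\tau+\frac{\lambda_j}{16}.
\]
The shift $\tau$ cancels, and $y\ge\varepsilon\lambda_j^2/8$.
\end{proof}

\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem \ref{ThmSB}}

Let $\Omega$ be the event of Corollary \ref{CorNorm}, and let $d\le cn$. If $\hat\lambda_d=0$, then $\Sigma\preceq C\hat\Sigma$. Then $\hat\Sigma$ is injective, although its rank is less than $d\le\dim\HH$. Hence $\hat\lambda_d>0$. We have $\hat\lambda_{d+1}\|h\|^2\le\|h\|_n^2$ on $\hat U_d$, and the reverse inequality on $\hat U_d^\perp$. So Corollary \ref{CorNorm} gives
\begin{equation}\label{equiv}
\hat\lambda_d\ge c\mu\qquad\text{and}\qquad\|h\|_\Sigma^2\le C\|h\|_n^2\quad\text{for all }h\in\hat U_d,
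\end{equation}
as well as $\|h\|_\Sigma^2\le C\hat\lambda_{d+1}\|h\|^2$ on $\hat U_d^\perp$. Take $h=\hat u_j$, $j\le d$, in the former and $h=\hat P_{>d}f$ in the latter.\qed

\subsection{Proof of Theorem \ref{ThmUpper}}

The bias bound follows from $B_d^2(f)\le\lambda_1\|f\|^2$, Theorem \ref{ThmSB} and Lemma \ref{LemEVUpper}, together with a union bound over $d$ if $q=\infty$ and Markov's inequality if $q<\infty$.

For the variance, the only property of $\Omega$ that we use is \eqref{equiv}, and the argument is valid for any $d\le n$ for which \eqref{equiv} holds. If $\lambda_d\ge\mu$, then $D_d\ge d$ and \eqref{equiv} gives the claim. Otherwise, let $k<d$ be the number of eigenvalues $\lambda_j\ge\mu$, so that $w_j=\lambda_j/\mu$ for $j>k$. The set function
\[
v(J)=\sum_{j\le d}\frac{\ip{\hat u_j}{\Sigma P_J\hat u_j}}{\hat\lambda_j}
\]
is additive, with total mass $nV_d/\sigma^2$. Let $l$ attain the minimum in $D_d$. We split the indices at $k$, $d$ and $l$.

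The vectors $\hat\lambda_j^{-1/2}\hat u_j$, $j\le d$, form an orthonormal basis of $(\hat U_d,\|\cdot\|_n)$. Hence \eqref{equiv} gives, for every $i$,
\[
v(\{i\})=\sup\big\{\lambda_i\ip{u_i}h^2:h\in\hat U_d,\ \|h\|_n=1\big\}\le C .
\]
Thus $v([1,k])\le Ck$. Next, $\hat\lambda_d\ge c\mu$ gives $v((l,\infty))\le Cdw_{l+1}$. Finally, \eqref{dual} and Ky Fan's maximum principle give $v(J)\le C\mu^{-2}\|M_J\|_{(d)}$ for every $J$. We use this for $J=(d,l]$ and, bounding the Ky Fan norm by the trace, for $J=(k,d]$. Altogether,
\begin{equation}\label{varsplit}
\frac{nV_d}{\sigma^2}\le C\Big(k+\sum_{k<j\le d}w_j^2\|z_j\|^2+\frac{\|M_{(d,l]}\|_{(d)}}{\mu^2}+dw_{l+1}\Big).
\end{equation}
Apply Lemma \ref{LemKF} to each $\eta_j$, $j\le d$, and with $m=d$ to $\Sigma^{1/2}P_{(d,l]}X$. The right-hand side of \eqref{varsplit} is then at most
\[
C\Big(\sum_{j\le d}w_j^2+dw_{d+1}^2+\frac d{n_d}\sum_{d<j\le l}w_j^2+dw_{l+1}\Big)\le2CD_d .
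\]
This holds in expectation if $q<\infty$, and with probability at least $1-(n+1)e^{-n}$ if $q=\infty$. Markov's inequality in the first case and a union bound over $d$ in the second complete the proof.\qed

\subsection{Proof of Theorem \ref{ThmSharp}}

By enlarging $C$, we may assume that $n$ is large. All estimates below hold on an event of probability at least $1-Ce^{-cn}$. We use that $\mu\le\rho_d\le2\lambda_{d+1}+\mu$ for $0\le d\le n$.

\emph{Upper bounds.} For $d\le cn$, these are Theorem \ref{ThmUpper}(a). Suppose that \eqref{HD} holds with $B\ge\max(2,4C_2)$, and let $k\le d\le n$. Then $\mu\le\tr_{>k}(\Sigma)/n\le2\mu$, and \eqref{gram2} gives
\[
\mu/4\le\lambda_n(K_{>k})\le\hat\lambda_n\le\hat\lambda_{k+1}\le\|K_{>k}\|_\infty\le6\mu .
\]
Corollary \ref{CorNorm}, applied with $k$ in place of $d$, yields $\Sigma\preceq C(\hat\Sigma+\mu)$. It follows that $B_d^2(f)\le C\mu\|f\|^2\le C\rho_d\|f\|^2$ and that \eqref{equiv} holds. The variance bound now follows from the previous proof.

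\emph{Lower bound for the variance.} Let $j\le d\le cn$. By Lemma \ref{LemEVUpper}, we have $\hat\lambda_j\le C\max(\lambda_j,\mu)$. Thus Lemma \ref{LemVec} gives
\[
\frac{\|\hat u_j\|_\Sigma^2}{\hat\lambda_j}\ge c\,\frac{\lambda_j^2+\tr_{>j}(\Sigma^2)/n}{\max(\lambda_j,\mu)^2}\ge\frac c3\Big(w_j^2+\frac1n\sum_{i>j}w_i^2\Big).
\]
Indeed, the fraction in the middle equals the last bracket if $\lambda_j<\mu$. Otherwise the fraction is at least $1$ and the bracket is at most $3$. Summing over $j\le d$ gives $V_d\ge c\sigma^2D_d^*/n$. For $d_0=\lfloor cn\rfloor<d\le n$, use $V_d\ge V_{d_0}$ and $D_{d_0}^*\ge(d_0/n)\sum_jw_j^2\ge(d_0/n)D_d^*$.

\emph{Lower bound for the bias.} The supremum equals
\[
b=\sup\{\|h\|_\Sigma^2:h\perp\hat U_d,\ \|h\|\le1\},
\]
and $b\ge\lambda_{d+1}$ by the min-max principle. This suffices if $\mu\le4C_2\lambda_{d+1}$. Otherwise $\rho_d\le C\mu$, and \eqref{gram2} together with $\lambda_{n+1}\le\lambda_{d+1}$ gives $\lambda_n(K_{>n})\ge\mu/4$. Put
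\[
h=u_1-P_{>n}S^*K_{>n}^{-1}Su_1 .
\]
Then $Sh=0$, so $h\perp\hat U_d$. Moreover $\|h\|_\Sigma^2\ge\lambda_1$ and, by \eqref{gram3},
\[
\|h\|^2=1+\lambda_1\ip{z_1}{K_{>n}^{-1}z_1}\le1+16\lambda_1/\mu .
\]
Hence $b\ge\min(\lambda_1,\mu)/17$.\qed

\subsection{Proof of Theorem \ref{ThmHeavy}}

In this proof all constants are absolute. Since $1\le d\le cn$, we may assume that $n$ is large.

\emph{The designs.} Besides the Gaussian design, we use the following one, which depends on an index set $J$ and an integer $1\le m\le d+1$. Let $\pi=100m/n$. Let $\chi$ be Bernoulli$(\pi)$ and $g_1,g_2,\dots$ standard normal, all independent, and put
\[
\xi^2=1-\tfrac12\pi^{1-2/q}+\tfrac12\pi^{-2/q}\chi,\qquad X=\sum_{j\notin J}\lambda_j^{1/2}g_ju_j+\xi\sum_{j\in J}\lambda_j^{1/2}g_ju_j .
\]
We have $\E\xi^2=1$, $\xi^2\ge1/2$ and $\|\xi^2\|_{L^{q/2}}\le3/2$. Given $\xi$, the variable $\ip hX$ is centered Gaussian with variance between $\|h\|_\Sigma^2/2$ and $(1+\xi^2)\|h\|_\Sigma^2$. So $X$ has covariance $\Sigma$ and satisfies A($q$) with $L=C\sqrt q$.

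Let $I=\{i\le n:\chi_i=1\}$. By Chebyshev's inequality, $50m\le|I|\le150m$ with probability at least $0.96$. We condition on such an $I$. Then $\xi_i^2\asymp n/n_m$ for $i\in I$, and $\xi_i^2\le1$ for $i\notin I$. Let $G=\sum_{j\in J}a_jz_j\otimes z_j$, where $a_j\ge0$ and
\begin{equation}\label{effrank}
\|a\|_1\ge600\,C_2\,m\|a\|_\infty .
\end{equation}
Apply \eqref{gram2} to the underlying Gaussian variables, once for the observations in $I$ and once for all $n$ observations. With probability at least $1-4e^{-50}$, this gives
\begin{equation}\label{blocks}
\lambda_i(G[I])\asymp\frac{\|a\|_1}{n_m}\quad\text{for all }i\le|I|,\qquad\|G[I^c]\|_\infty\le C\Big(\frac{\|a\|_1}n+\|a\|_\infty\Big).
\end{equation}
In each part below, we use \eqref{blocks} at most twice, and Lemma \ref{LemGram} a bounded number of further times with sample size at least $n/2$. All these events hold together with probability at least $0.9$.

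\emph{Proof of (a).} Let $\Theta\le1$ be the minimum in the definition of $D_d$, and let $D_d^*$ be as in \eqref{subG}. Then $D_d\le D_d^*+d\Theta$. Let $R\ge3$ be a large constant. If $d\Theta\le RD_d^*$, the Gaussian design works by Theorem \ref{ThmSharp}. So assume that $d\Theta>RD_d^*$. In the rest of this part, $c$ and $C$ do not depend on $R$.

Since $\sum_{j\le d}w_j^2<d/R$, we have $\lambda_j<\mu$ for at least half of the indices $j\le d$, including $j=d$. Consequently,
\[
\mu^2\Theta>Rs^2,\qquad\text{where}\quad s^2=\lambda_d^2+\tr_{>d}(\Sigma^2)/n .
\]
Put $\theta_l=n_d^{-1}\sum_{d<j\le l}w_j^2$. Since $w_{d+1}\ge\Theta>0$ and $w_l\to0$, there is a largest integer $l\ge d$ with $\theta_l\le w_l$. For this $l$ we have $w_{l+1}<\theta_{l+1}\le\theta_l+w_d^2$. Hence $\Theta\le2\theta_l+\Theta/R$, and so $\theta_l\ge\Theta/3$. Define
\[
J=(d,l],\qquad\alpha_1=\frac1{n_d}\sum_{j\in J}\lambda_j,\qquad\alpha_2=\frac1{n_d}\sum_{j\in J}\lambda_j^2=\mu^2\theta_l .
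\]
From $\lambda_l\alpha_1\le\alpha_2\le s\alpha_1$, $\alpha_2\le\mu\lambda_l$ and $n_d\alpha_2\le ns^2$, we get
\begin{equation}\label{scales}
\frac{Rs^2}3\le\alpha_2\le\alpha_1^2,\qquad\frac{Rs}3\le\alpha_1\le\mu,\qquad\frac{n_d}n\le\frac3R .
\end{equation}
Take the design with this $J$ and $m=d$. As $n_d\ge d$ and $s\ge\lambda_d$, condition \eqref{effrank} holds for $a_j=\lambda_j$ and for $a_j=\lambda_j^2$ if $R$ is large. By \eqref{blocks} and \eqref{scales}, all eigenvalues of $K_J[I]$ are of order $\alpha_1$, all eigenvalues of $M_J[I]$ are of order $\alpha_2$, and
\[
\|K_J[I^c]\|_\infty\le C\alpha_1/R,\qquad\|M_J[I^c]\|_\infty\le C\alpha_2/R .
\]
Also, \eqref{gram1} gives $\|K_{>l}-\tau\|_\infty\le Cs$, where $\tau=\tr_{>l}(\Sigma)/n\le2\mu$.

Fix $j\le d$ and write $v=\hat v_j=v_I+v_{I^c}$, splitting the coordinates according to $I$. By interlacing, $\lambda_d(K_J)\ge c\alpha_1$. Hence
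\[
c\alpha_1+\tau-Cs\le\hat\lambda_j\le\ip v{K_{\le d}v}+\ip v{K_Jv}+\tau+Cs .
\]
For large $R$, one of the two quadratic forms is therefore at least $c\alpha_1$. If it is the first, then the Cauchy--Schwarz inequality and \eqref{gram3} give
\[
c\alpha_1\le\sum_{i\le d}\lambda_i\ip{z_i}v^2\le2\ip v{Mv}^{1/2}.
\]
If it is the second, then the triangle inequality gives
\[
c\sqrt{\alpha_1}\le\|K_J^{1/2}v\|\le C\sqrt{\alpha_1}\,\|v_I\|+C\sqrt{\alpha_1/R}.
\]
For large $R$, it follows that $\|v_I\|\ge c$ and then that
\[
\|M_J^{1/2}v\|\ge c\sqrt{\alpha_2}\,\|v_I\|-C\sqrt{\alpha_2/R}\ge c\sqrt{\alpha_2}.
\]
In both cases $\ip v{Mv}\ge c\alpha_2\ge c\mu^2\Theta/3$.

Finally, $\hat\lambda_j\le\lambda_j(K_{\le d})+\|K_J\|_\infty+\|K_{>l}\|_\infty\le4\lambda_j+C\mu$. This is at most $C\mu$ for at least half of the indices $j\le d$. By \eqref{dual}, $V_d\ge c\sigma^2d\Theta/n$. Since $D_d\le2d\Theta$, part (a) follows.

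\emph{Proof of (b).} It suffices to find a design for which $\hat\lambda_d\ge c_3\rho_d$ with probability at least $0.9$, where $c_3>0$ is absolute. Indeed, $\|u_j\|_n^2\le10\lambda_j$ with probability at least $0.9$ by Markov's inequality. If $0<\lambda_j\le c_3\rho_d/20$, then on both events $\|\hat P_{\le d}u_j\|^2\le\|u_j\|_n^2/\hat\lambda_d\le1/2$, and therefore
\[
B_d^2(u_j)\ge\lambda_j\ip{u_j}{\hat P_{>d}u_j}^2\ge\lambda_j/4 .
\]

Put $b_m=\tr_{>d}(\Sigma)/n_m$ and $\lambda_0=\infty$. Let $m\in\{1,\dots,d+1\}$ be minimal with $\lambda_{d+1-m}\ge b_m$, and let $k=d+1-m$. If $m>1$, then $\lambda_{k+1}<b_{m-1}\le2b_m$. So in every case
\[
\rho_d\le\lambda_{k+1}+b_m\le\lambda_{d+1}+3b_m .
\]
If $b_m\le600C_2\lambda_{d+1}$, take the Gaussian design, for which \eqref{gram3} gives $\hat\lambda_d\ge\lambda_d/4\ge c\rho_d$.

Otherwise, take the design with this $m$ and $J=(d,\infty)$. Since $n_m\ge m$, condition \eqref{effrank} holds for $a_j=\lambda_j$. By \eqref{blocks} and interlacing, $K_J\succeq cb_m\Pi$, where $\Pi$ projects onto the span $W$ of $m$ leading eigenvectors of $K_J$. The Gaussian matrix $Z=(z_1,\dots,z_k)$ is independent of $W$, and $\lambda_k\ge b_m$ gives
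\[
K\succeq cb_m(ZZ^*+\Pi).
\]
Apply \eqref{gram3} in $W^\perp$ and in $\R^n$. For all $x\in\R^k$ and $y\in W$, we get
\[
\|Zx+y\|\ge\|(1-\Pi)Zx\|\ge\|x\|/4,\qquad\|y\|\le\|Zx+y\|+2\|x\| .
\]
Thus all $k+m=d+1$ singular values of the map $(x,y)\mapsto Zx+y$ are at least $c$. Their squares are eigenvalues of $ZZ^*+\Pi$. Hence $\hat\lambda_d\ge cb_m\ge c\rho_d$.\qed

\subsection{Proof of Proposition \ref{PropBias}}

We work on $\Omega\cap\{\hat\lambda_{d+1}\le\rho\}$, where $\Sigma\preceq C(\hat\Sigma+\rho)$. For integers $r\ge0$, let $T_r=(\hat\Sigma/\rho)^r\hat P_{>d}$. Then
\begin{equation}\label{Tr}
\|T_rg\|_\Sigma^2\le C\sum_{j>d}(\hat\lambda_j+\rho)(\hat\lambda_j/\rho)^{2r}\ip g{\hat u_j}^2 .
\end{equation}
We claim that
\begin{equation}\label{two}
\|T_rg\|_\Sigma\le C\rho\|\Sigma^{-1/2}g\|\quad(g\in U_k),\qquad\|T_rg\|_\Sigma\le\|g\|_\Sigma+C\|g\|_n\quad(g\in\HH).
\end{equation}
The sum in \eqref{Tr} is at most $4\rho^2\|(\hat\Sigma+\rho)^{-1/2}g\|^2$, and $\|(\hat\Sigma+\rho)^{-1/2}\Sigma^{1/2}\|_\infty\le C$. This proves the first bound. For $r\ge1$, the sum is also at most $2\|g\|_n^2$, which proves the second. For $r=0$, the second bound follows from $T_0g=g-\hat P_{\le d}g$ and \eqref{equiv}.

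Apply \eqref{two} with $r=0$ to $P_{\le k}f$ and $P_{>k}f$, respectively. Since $\E\|P_{>k}f\|_n^2=\|P_{>k}f\|_\Sigma^2$, this gives the claim with $\beta=\rho^2$.

Now assume A($6$). It remains to treat $f\in U_k$. Let $\Delta=\hat\Sigma-\Sigma$ and $h_r=\rho^r\Sigma^{-r-1}f\in U_k$. Then $T_r\Sigma h_r=T_{r+1}\Sigma h_{r+1}-T_r\Delta h_r$ and $\|T_r\Sigma h_r\|\le2^{-r}\|f\|$. Hence
\begin{equation}\label{series}
\hat P_{>d}f=-\sum_{r\ge0}T_r\Delta h_r,\qquad\text{where}\quad\|h_r\|_\Sigma\le2^{-r}\|\Sigma^{-1/2}f\| .
\end{equation}
Fix $h\in U_k$ with $\|h\|_\Sigma=1$. The vector $g=P_{>k}\Delta h=n^{-1}\sum_i\ip{X_i}hP_{>k}X_i$ is an average of independent centered terms, and so is $P_{\le k}\Delta h$. Since $\E\eta_j^2\ip Xh^2\le L^4$,
\[
\E\|\Sigma^{-1/2}P_{\le k}\Delta h\|^2\le L^4\frac kn,\qquad\E\|g\|_\Sigma^2\le L^4\frac{\tr_{>k}(\Sigma^2)}n .
\]
Next, $\E\|g\|_n^2=\E\ip{X_1}g^2$. Separating the term $i=1$ of $g$ from the others, which are independent of $X_1$, we get
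\[
\E\|g\|_n^2\le\frac2{n^2}\E\|P_{>k}X\|^4\ip Xh^2+2L^4\frac{\tr_{>k}(\Sigma^2)}n .
\]
By the inequalities of H\"older and Minkowski, the expectation on the right is at most $L^6(\tr_{>k}(\Sigma))^2$. So by \eqref{two}, the expectation of $\|T_r\Delta h\|_\Sigma^2$ over our event is at most $C\beta$, uniformly in $r$. Insert this into \eqref{series} and use the triangle inequality in $L^2(\PP)$.\qed

\appendix
\section{Concentration inequalities}

We use two published results. Let $Z$ be a centered random vector with covariance $\Gamma$, and let $\hat\Gamma$ be the empirical covariance operator of $n$ independent copies. If $Z$ satisfies A($\infty$), $r=\tr(\Gamma)/\|\Gamma\|_\infty$ and $t\ge1$, then by \cite[Theorem 9]{KL}
\begin{equation}\label{KL}
\|\hat\Gamma-\Gamma\|_\infty\le C\|\Gamma\|_\infty\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big)
\end{equation}
with probability at least $1-e^{-t}$. Second, for independent positive semidefinite random matrices $W_i$ with $\|W_i\|_\infty\le1$, Lemmas 3.4 and 5.8 of \cite{Tropp} give
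\begin{equation}\label{chernoff}
\E\tr\exp\Big(\sum_iW_i\Big)\le\tr\exp\Big((e-1)\sum_i\E W_i\Big).
\end{equation}

\begin{lemma}\label{LemKF}
Let $Z$ satisfy A($q$) and let $1\le m\le n$. The bound
\[
\frac{\|\hat\Gamma\|_{(m)}}m\le C\Big(\|\Gamma\|_\infty+\frac{\tr(\Gamma)}{n_m}\Big)
\]
holds in expectation if $q<\infty$, and with probability at least $1-e^{-n}$ if $q=\infty$.
\end{lemma}

\begin{proof}
For $q=\infty$, use \eqref{KL} with $t=n$. For $q=2$, use $\|\hat\Gamma\|_{(m)}\le\tr(\hat\Gamma)$. Let now $p=q/2\in(1,\infty)$ and $\Gamma\ne0$. By monotone convergence, we may assume that the dimension is finite. Minkowski's inequality gives $(\E\|Z\|^{2p})^{1/p}\le T:=L^2\tr(\Gamma)$.

Put $\pi_s=2^sm/n$ and $R_s=T\pi_s^{-1/p}$ for $0\le s\le s_0$, where $s_0$ is maximal with $\pi_{s_0}\le1$. Then $\PP(\|Z\|^2>R_s)\le\pi_s$. Set $R_{s_0+1}=0$ and
\[
A_s=\sum_{i=1}^nZ_i\otimes Z_i\,\mathbf 1\{R_{s+1}<\|Z_i\|^2\le R_s\},\qquad0\le s\le s_0 .
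\]
Each indicator has mean at most $2\pi_s$. Therefore $\tr(\E A_s)\le2^{s+1}mR_s$ and, by H\"older's inequality,
\[
\|\E A_s\|_\infty\le nL^2\|\Gamma\|_\infty(2\pi_s)^{1-1/p}.
\]
We subtract the identity in \eqref{chernoff}, as is done for intrinsic dimension bounds \cite[Chapter 7]{Tropp2}. Jensen's inequality, \eqref{chernoff} and $e^x-1\le xe^x$ give
\[
\exp\Big(\frac{\E\|A_s\|_{(m)}}{mR_s}\Big)\le1+\frac1m\E\tr\big(e^{A_s/R_s}-1\big)\le2^{s+3}\exp\Big(\frac{2\|\E A_s\|_\infty}{R_s}\Big).
\]
Hence $\E\|A_s\|_{(m)}/m\le2\|\E A_s\|_\infty+(s+3)R_s$. Since $\pi_s$ grows geometrically and $R_s=2^{-s/p}R_0$, the sum over $s$ is at most $C(n\|\Gamma\|_\infty+R_0)$.

The remainder $n\hat\Gamma-\sum_sA_s$ is positive, with expected trace
\[
n\E\|Z\|^2\mathbf 1\{\|Z\|^2>R_0\}\le nT^pR_0^{1-p}=mR_0 .
\]
The claim follows from the triangle inequality for $\|\cdot\|_{(m)}$ and $R_0/n=T/n_m$.
\end{proof}

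The last lemma is standard; compare \cite{BLLT} and \cite[Section 3.1]{HW}.

\begin{lemma}\label{LemGram}
Assume A($\infty$) and that $\eta_1,\eta_2,\dots$ are independent. There are $C_1,C_2\ge1$, depending only on $L$, with the following property. Let $a=(a_j)$ be nonnegative and summable, and let $G=\sum_ja_jz_j\otimes z_j$. With probability at least $1-2e^{-n}$,
\begin{gather}
\Big\|G-\frac{\|a\|_1}n\Big\|_\infty\le C_1\Big(\|a\|_\infty+\frac{\|a\|_2}{\sqrt n}\Big),\label{gram1}\\
\frac{\|a\|_1}{2n}-C_2\|a\|_\infty\le\lambda_n(G)\le\lambda_1(G)\le\frac{2\|a\|_1}n+C_2\|a\|_\infty.\label{gram2}
\end{gather}
Moreover, for $k\le\min(cn,\dim\HH)$, with probability at least $1-e^{-cn}$,
\begin{equation}\label{gram3}
\forall x\in\R^k,\qquad\frac{\|x\|}2\le\Big\|\sum_{j\le k}x_jz_j\Big\|\le2\|x\| .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $v\in\R^n$, the variables $\sqrt n\ip{z_j}v$ are independent and centered, with variance $1$ and $\psi_2$ norm at most $C$. Bernstein's inequality gives
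\[
\big|n\ip v{Gv}-\|a\|_1\big|\le C\big(\sqrt n\|a\|_2+n\|a\|_\infty\big)
\]
with probability at least $1-2e^{-4n}$. A union bound over a $1/4$-net of the sphere with at most $9^n$ points proves \eqref{gram1}. Then \eqref{gram2} follows from $\|a\|_2^2\le\|a\|_1\|a\|_\infty$ and the inequality of arithmetic and geometric means. For \eqref{gram3}, apply \eqref{KL} to $(\eta_1,\dots,\eta_k)$ with $t=cn$.
\end{proof}

\end{document}
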